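\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem*{theorem-non}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The guaranteed reconstruction power of finite data in elliptic inverse problems: sharp rank bounds for the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
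\maketitle

\begin{abstract}
A fixed set of $r$ measurements may be degenerate and determine far fewer than $r$ parameters. We ask how degenerate it can be. Consider the real conductivity equation with $s$ sources and $t\le s$ detectors, all $r=st$ pairs being recorded. We require of the experiment only that the source fields, and the detector fields, be linearly independent in a connected region free of sources and detectors. In the plane, for every bounded measurable and uniformly positive conductivity, the Hessian of the mismatch has rank at least $\lfloor r/4\rfloor$, and we find the exact minimum for all $s$ and $t$. In three dimensions, for locally Lipschitz conductivities and $t\ge2$, the minimum is of order $s\sqrt t$, which is $r^{3/4}$ when $s=t$.

Up to these thresholds, randomly selected pixels are reconstructed globally and stably with high probability, provided that the mesh is fine enough, the contrast is bounded and the medium is known elsewhere. The constants in this statement are not explicit. Behind the results is a growth law for products: in dimension $d$, two spaces of real solutions of smooth real scalar elliptic equations of order $\kappa$, with dimensions $s,t$ and the strong unique continuation property, have at least $(s/\kappa)(t/\kappa)^{1/(d-1)}$ linearly independent products. For $s\ge t$ this order is optimal.
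\end{abstract}

\section{Introduction}

An unknown coefficient $\sigma_*$ of a PDE is usually computed by fitting simulated data to measured data. If an experiment has $s$ sources and $t$ detectors, and $\cM_{ab}[\sigma]$ is the response of detector $b$ to source $a$, one minimizes
\begin{equation}\label{eq:loss}
\Loss[\sigma]=\frac12\sum_{a=1}^s\sum_{b=1}^t\big(\cM_{ab}[\sigma]-\cM_{ab}[\sigma_*]\big)^2 .
\end{equation}
For the conductivity equation $-\nabla\cdot(\sigma\nabla u)=S$, the Hessian at the ground truth is
\begin{equation}\label{eq:hess}
\mathcal H\Loss[\sigma_*](\eta,\eta)=\sum_{a,b}\Big(\int\eta\,\nabla u_a\cdot\nabla v_b\,dx\Big)^2,
\end{equation}
where $u_a$ and $v_b$ are the forward and adjoint fields. Its rank is the number of linearly independent products $\nabla u_a\cdot\nabla v_b$. This number is at most $r=st$, and no family with more parameters than the rank can have a positive definite Hessian.

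\subsection{Motivation and objective of this work}

Jin, Li, Nair and Stechmann \cite{JLNS} proposed to regard the data as given and to ask how many parameters they determine. They select $m$ unknowns at random and bound the condition number of the corresponding block of the discretized Hessian. The admissible $m$ is expressed through the rank, the norms, the diagonal and the coherence of that matrix. These quantities are inputs to their theorem, and the equation plays no part in its proof. They point out that data may be degenerate, and leave open how far this can go.

Degeneracy does occur. In $\R^3$, the harmonic polynomials of degree at most $n$ supply about $n^2$ fields and $n^4$ data, but their products lie in a space of dimension $O(n^3)$. For equations that are not elliptic the loss can be much larger: the solutions $(x_1-x_2)^j$, $0\le j<s$, of the wave equation have only $2s-1$ independent products. Moreover, the rank depends on the medium, which is the unknown. This leads to our question.

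\begin{center}
\emph{How many parameters are guaranteed by $s$ sources and $t$ detectors,\\ whatever the experiment and whatever the medium?}
\end{center}

\subsection{Key strategy and main results}

We answer this question exactly in the plane, and up to a constant factor in three dimensions.

\begin{theorem-non}[summary of Theorems \ref{thm:rank} and \ref{thm:mask}]
Let $s\ge t\ge2$. Suppose that the $\nabla u_a$, and the $\nabla v_b$, are linearly independent in a connected open region free of sources and detectors. Let $\sigma_*$ be measurable and bounded above and below by positive constants, and locally Lipschitz in that region if $d=3$. On every subset of the region of positive measure, the Hessian \eqref{eq:hess} has rank at least
\[
\frac{st}{2}-\frac{t^2}{4}\quad(d=2,\ s\text{ and }t\text{ even}),\qquad\qquad c\,s\sqrt t\quad(d=3),
\]
with an absolute constant $c>0$. The first bound is attained and the second is attained up to a constant. If $m$ does not exceed the bound and the mesh is fine enough, then with high probability $m$ random pixels of bounded contrast in a known background are uniquely and stably determined by the nonlinear data.
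\end{theorem-non}

Three consequences are worth stating.
\begin{enumerate}
\item In the plane, a number of parameters proportional to $r$ is always reconstructible, as \cite{JLNS} anticipated. No incoherence is needed and the medium may be discontinuous.
\item In three dimensions there is no such law. For $s=t$ the guaranteed number is of order $r^{3/4}$.
\item The gain over the linear count $s+t-1$ is caused by ellipticity. Theorem \ref{thm:general} gives a corresponding bound for products of solutions of scalar elliptic equations of any order, in any dimension.
\end{enumerate}

The rank cannot increase in a limit, so we may simplify the fields by rescaling. Two rescalings turn them into spaces of harmonic polynomials that are closed under differentiation. B\'ezout's theorem forces the detector space to contain a high power of $x_1+ix_2$, in suitable coordinates. Being real, it also contains the conjugate power. Ellipticity then prevents the source space from being nearly invariant under multiplication by both.

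\subsection{Literature review}

\textbf{\emph{Finite measurements.}}
Completeness of products of solutions has been central to the subject since Calder\'on \cite{Cal} and Sylvester and Uhlmann \cite{SU}. It uses infinitely many specially constructed solutions. Results with finitely many data usually fix a finite-dimensional family of unknowns and then choose sufficiently rich measurements \cite{AS,Har}. Alberti, Poletti, Sanna and Santacesaria \cite{APSS} recently showed that $2m+1$ random measurements identify an $m$-dimensional analytic family on which the full data are injective. In our problem the measurements cannot be chosen, and need not be generic.

\textbf{\emph{Rank and subsampling of the Hessian.}}
The conditioning theorem of \cite{JLNS} builds on Tropp's work on random subdictionaries \cite{Tro}. It gives explicit condition numbers under its matrix hypotheses, which we do not. Chesnel, Hyv\"onen and Staboulis \cite{CHS} proved independence of the products for point electrodes in a homogeneous planar medium. Genericity statements in the spirit of our Proposition \ref{prop:generic} are known for graphs \cite{BGG} and for Laplace eigenfunctions \cite{GK}.

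\textbf{\emph{Products of vector spaces.}}
The linear Kneser theorem of Hou, Leung and Xiang \cite{HLX} gives $s+t-1$ independent products for spaces of analytic functions on a connected set. Bachoc, Couvreur and Z\'emor \cite[Theorem 4.2]{BCZ} obtain $(n+1)s-n(n+1)/2$ for the square of a space of transcendence degree $n$. For polynomials in $d$ variables both bounds are linear in $s$. We know of no earlier superlinear bound for arbitrary spaces of solutions, even for the Laplacian in $\R^3$. Passing to leading terms is a standard device in that literature. The other classical tools are credited where they are used.

\subsection*{Organization of the paper}
Section \ref{sec:main} states the results and derives them from five lemmas, which are proved in Section \ref{sec:details}. Section \ref{sec:examples} contains the extremal examples. Generic media are treated in Appendix \ref{app:generic}.

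\section{Main results}\label{sec:main}

\subsection{Problem formulation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\omega\subset\Omega$ be a nonempty connected open set, the imaging region. Let $X$ be the real space $H^1_0(\Omega)$ or $H^1(\Omega)/\R$. The sources $S_1,\dots,S_s$ and detectors $\psi_1,\dots,\psi_t$ are elements of $X^*$ that vanish on $C_c^\infty(\omega)$. This covers interior sensors supported outside $\omega$. With $X=H^1(\Omega)/\R$ and $\omega=\Omega$, it covers currents and voltage measurements on any parts of the boundary.

A \emph{conductivity} is a measurable function $\sigma$ bounded above and below by positive constants. Define $u_a^\sigma,v_b^\sigma\in X$ and the data by
\[
\int_\Omega\sigma\nabla u_a^\sigma\cdot\nabla\varphi=S_a(\varphi),\qquad
\int_\Omega\sigma\nabla v_b^\sigma\cdot\nabla\varphi=\psi_b(\varphi)\quad(\varphi\in X),\qquad
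\cM_{ab}[\sigma]=\psi_b(u_a^\sigma).
\]
Since $\psi_b(u_a^\sigma)=S_a(v_b^\sigma)$, sources and detectors are interchangeable, and we take $s\ge t\ge1$. The same reciprocity gives Alessandrini's identity
\begin{equation}\label{eq:ident}
\cM_{ab}[\sigma]-\cM_{ab}[\sigma']=-\int_\Omega(\sigma-\sigma')\,\nabla u_a^\sigma\cdot\nabla v_b^{\sigma'},
\end{equation}
and hence \eqref{eq:hess}. We omit the superscript when $\sigma=\sigma_*$. For measurable $E\subset\omega$, the rank of \eqref{eq:hess} on $L^\infty(E)$ is
\[
R(E)=\dim\spn\{\nabla u_a\cdot\nabla v_b|_E:\ a\le s,\ b\le t\},
\]
the span being taken in $L^1(E)$. Put $R_{\min}=\min\{R(E):|E|>0\}$. We use two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item Either $d=2$, or $\sigma_*$ is locally Lipschitz in $\omega$.
\item The fields $\nabla u_1,\dots,\nabla u_s$ are linearly independent on $\omega$, and so are $\nabla v_1,\dots,\nabla v_t$.
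\end{enumerate}
For boundary measurements with $\omega=\Omega$, (A2) just says that the sources are linearly independent and that the detectors are linearly independent.

\subsection{Rank and conditioning of the Hessian}

\begin{theorem}\label{thm:rank}
Assume \textup{(A1)} and \textup{(A2)}, and let $E\subset\omega$ have positive measure.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d=2$, then
\[
R(E)\ \ge\ \rho(s,t):=\Big\lceil\frac t2\Big\rceil\Big(2\Big\lceil\frac s2\Big\rceil-\Big\lceil\frac t2\Big\rceil\Big)-\mathbf 1_{\{st\ \mathrm{odd}\}}\ \ge\ \Big\lfloor\frac{st}4\Big\rfloor .
\]
\item If $d=3$ and $t\ge2$, then $R(E)\ge\frac14(s-1)\big(2\lfloor\sqrt{t/2}\rfloor-1\big)$.
\item In any dimension, if the sources and the detectors span the same space, then $R(E)\ge c_d\,s^{d/(d-1)}$, where $c_d>0$ depends only on $d$.
\end{enumerate}
Conversely, for all $s\ge t$ (with $s=t$ in \textup{(iii)}) there are boundary measurements with $\sigma_*=1$, satisfying \textup{(A2)}, for which $R(\Omega)=\rho(s,t)$ in \textup{(i)}, $R(\Omega)\le\frac43s\sqrt t$ in \textup{(ii)}, and $R(\Omega)\le C_d\,s^{d/(d-1)}$ in \textup{(iii)}.
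\end{theorem}

Because these bounds hold on every set of positive measure, uniform subsampling attains them. Call a cube $h(n+[0,1)^d)$, $n\in\mathbb Z^d$, a \emph{pixel} if its closure lies in $\omega$. As in \cite{JLNS}, draw a mask of $m$ pixels $Q_1,\dots,Q_m$ uniformly at random; we take the draws to be independent. When the pixels are distinct, let $\sigma_\theta$ equal $\theta_i\sigma_*$ on $Q_i$ and $\sigma_*$ elsewhere, and set
\[
F(\theta)=h^{-d}\,\cM[\sigma_\theta]\in\R^r,\qquad \theta\in\Theta=[M^{-1},M]^m .
\]

\begin{theorem}\label{thm:mask}
Let $1\le m\le R_{\min}$; under \textup{(A1)} and \textup{(A2)} it suffices that $m$ be at most the applicable lower bound of Theorem \ref{thm:rank}. Let $M>1$ and $\delta\in(0,1)$. There are $c,C,h_0>0$, depending on the medium, the experiment, $m$, $M$ and $\delta$, such that for each $h<h_0$ the following holds with probability at least $1-\delta$. The pixels are distinct, and:
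\begin{enumerate}[label=\textup{(\roman*)}]
\item $c|\theta-\theta'|\le|F(\theta)-F(\theta')|\le C|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\item For every $\theta^\dagger\in\Theta$, the Hessian of $\loss(\theta)=\frac12|F(\theta)-F(\theta^\dagger)|^2$ at $\theta^\dagger$ has spectrum in $[c^2,C^2]$.
\item This loss has a feasible direction of negative derivative at every $\theta\in\Theta\setminus\{\theta^\dagger\}$. In particular it has no other local minimum on $\Theta$.
\end{enumerate}
\end{theorem}

The next result applies to zeroth-order coefficients. If $q$ is sought in $(\mathcal L+q)u=S$, the sensitivities are, up to sign, the products $uv$ of forward and adjoint solutions. We write $UV$ for the span of the products $uv$ with $u\in U$, $v\in V$, and define $\nabla U\cdot\nabla V$ in the same way.

\begin{theorem}\label{thm:general}
Let $\mathcal L_1,\mathcal L_2$ be scalar elliptic differential operators of order $\kappa\ge2$ with real smooth coefficients on an open subset of $\R^d$, $d\ge2$. Let $U$ and $V$ be spaces of real solutions of $\mathcal L_1u=0$ and $\mathcal L_2v=0$, of dimensions $s,t\ge1$. Let $E$ be a subset of positive measure, and suppose that no nonzero element of $U$ or $V$ vanishes to infinite order at a point of $E$. Then
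\[
\dim\big(UV|_E\big)\ \ge\ \frac s\kappa\Big(\frac t\kappa\Big)^{1/(d-1)} .
\]
For $s\ge t$, the order $s\,t^{1/(d-1)}$ is attained whenever $\mathcal L_1=\mathcal L_2$ is homogeneous with constant coefficients.
\end{theorem}

Finally, we compare the worst medium with a typical one.

\begin{proposition}\label{prop:generic}
Let $X=H^1(\Omega)/\R$ and $\omega=\Omega$. Fix linearly independent sources and linearly independent detectors whose spans intersect in dimension $n$. Then $R(\Omega)\le st-\binom n2$, with equality for an open dense set of positive $\sigma_*\in C^\infty(\overline\Omega)$. For the real analytic members of this set, $R_{\min}=st-\binom n2$.
\end{proposition}

We add some comments on the scope of these statements.
\begin{itemize}
\item In the planar extremal example, every mask with $m>\rho(s,t)$ has a singular Hessian at $\sigma_*$, on every mesh. Thus $\rho(s,t)$ is exactly the largest $m$ for which the conclusion of Theorem \ref{thm:mask} holds in all planar configurations satisfying (A2).
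\item For $32$ independent boundary patterns used as both sources and detectors in the plane, the rank is $528$ in a generic smooth medium and at least $256$ in every medium.
\item The condition number in Theorem \ref{thm:mask} stays bounded as the number of pixels tends to infinity. We make no claim about its growth with $m$. Boundary problems are known to be exponentially unstable \cite{Man}.
\item All source--detector pairs must be recorded. The numerical example of \cite{JLNS} keeps only some of them.
\end{itemize}

\subsection{Proof ingredients}

The following notion is due to Macaulay; see \cite[Section 21.2]{Eis}.

\begin{definition}
An \emph{inverse system} is a nonzero finite-dimensional space of real polynomials that is spanned by homogeneous polynomials and is closed under partial derivatives. It is \emph{harmonic} if its elements are harmonic.
\end{definition}

An inverse system contains the constants. We write $V_\C$ for the complexification of $V$. An \emph{elliptic form} is a real homogeneous polynomial with no zero in $\R^d\setminus\{0\}$. The first lemma removes the medium and the set $E$ from the problem.

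\begin{lemma}[Reduction]\label{lem:reduce}
\begin{enumerate}[label=\textup{(\roman*)}]
\item In the setting of Theorem \ref{thm:rank}, there are harmonic inverse systems $U_0,V_0$ of dimensions $s+1,t+1$ with $R(E)\ge\dim(\nabla U_0\cdot\nabla V_0)$. If the sources and detectors span the same space, one can take $U_0=V_0$.
\item In the setting of Theorem \ref{thm:general}, there are inverse systems $U_0,V_0$ of dimensions $s,t$ and elliptic forms $p_1,p_2$ of degree $\kappa$ with $p_1(\partial)U_0=p_2(\partial)V_0=0$ and $\dim(UV|_E)\ge\dim(U_0V_0)$.
\end{enumerate}
\end{lemma}

The next three lemmas are algebraic. Put $z=x_1+ix_2$ and $\nabla'=(\partial_1,\partial_2)$.

\begin{lemma}[Planar count]\label{lem:plane}
Let $U,V$ be harmonic inverse systems on $\R^2$ with top degrees $n,k\ge1$. Then $\dim U\in\{2n,2n+1\}$, $\dim V\in\{2k,2k+1\}$, and
\[
\dim(\nabla U\cdot\nabla V)\ge 2nk-\min(n,k)^2-\mathbf 1_{\{\dim U\text{ and }\dim V\text{ even}\}} .
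\]
Equality occurs for each pair of dimensions.
\end{lemma}

\begin{lemma}[A power of a linear form]\label{lem:power}
Let $V$ be an inverse system on $\R^d$ with $p(\partial)V=0$, where $p$ is an elliptic form of degree $\kappa$. If $k\ge1$ and $\dim V>\kappa k^{d-1}$, there is $\zeta\in\C^d\setminus\{0\}$ with $p(\zeta)=0$ and $(\zeta\cdot x)^k\in V_\C$.
\end{lemma}

\begin{lemma}[Slicing]\label{lem:slice}
Let $U,V$ be inverse systems on $\R^d$ with $z^k\in V_\C$, $k\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p(\partial)U=0$ for an elliptic form $p$ of degree $\kappa$, then $\dim(UV)\ge\frac{k+1}\kappa\dim U$.
\item If $U$ is harmonic, then $\dim(\nabla U\cdot\nabla V)\ge\frac{2k-1}4\dim\nabla'U$.
\end{enumerate}
\end{lemma}

These lemmas give the lower bounds. The matching examples are in Section \ref{sec:examples}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:rank}]
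By Lemma \ref{lem:reduce} it is enough to bound $\dim(\nabla U\cdot\nabla V)$ for harmonic inverse systems of dimensions $s+1$ and $t+1$.

(i) The top degrees are $n=\lceil s/2\rceil\ge k=\lceil t/2\rceil$, so Lemma \ref{lem:plane} gives $\rho(s,t)$. We have $k(2n-k)\ge nk\ge st/4$, and $nk-1\ge(st-1)/4$ when $st$ is odd. Hence $\rho(s,t)\ge\lfloor st/4\rfloor$.

For $d\ge3$ and $t\ge2$, put $k=\lfloor(t/2)^{1/(d-1)}\rfloor\ge1$. Lemma \ref{lem:power} gives $\zeta\ne0$ with $\zeta\cdot\zeta=0$ and $(\zeta\cdot x)^k\in V_\C$. The vectors $\re\zeta$ and $\im\zeta$ are orthogonal and of equal length. After scaling $\zeta$ and making an orthogonal change of variables, $\zeta\cdot x=z$. Lemma \ref{lem:slice} yields
\begin{equation}\label{eq:key}
\dim(\nabla U\cdot\nabla V)\ge\tfrac14(2k-1)\dim\nabla'U .
\end{equation}

(ii) For $d=3$, the kernel of $\nabla'$ on $U$ lies in $\spn\{1,x_3\}$. So $\dim\nabla'U\ge s-1$, and \eqref{eq:key} is the claim.

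(iii) Here $U=V$, so the dimension in question is at least $1$, and we may assume $s\ge2$. The cases $d=2,3$ follow from the above. Let $d\ge4$ and use induction on $d$. If $\dim\nabla'U\ge s/2$, apply \eqref{eq:key}. Otherwise the kernel of $\nabla'$ on $U$ is a harmonic inverse system in $d-2$ variables, of dimension greater than $s/2+1$. Its gradient products span at least $c_{d-2}(s/2)^{(d-2)/(d-3)}\ge c_{d-2}(s/2)^{d/(d-1)}$ dimensions.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
Take $U_0,V_0$ from Lemma \ref{lem:reduce}, and define $k$ by $k+1=\lceil(t/\kappa)^{1/(d-1)}\rceil$. It suffices to show $\dim(U_0V_0)\ge(k+1)s/\kappa$. For $k=0$ this holds because $1\in V_0$. For $k\ge1$ we have $\kappa k^{d-1}<t$, and Lemma \ref{lem:power} applies to $V_0$. Since $p_2$ is elliptic, the resulting $\zeta$ is not a complex multiple of a real vector. Thus $\zeta\cdot x=z$ in suitable real linear coordinates. Such a change preserves inverse systems and ellipticity, and Lemma \ref{lem:slice}(i) finishes the proof.
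\end{proof}

For Theorem \ref{thm:mask}, rewrite \eqref{eq:ident} as
\begin{equation}\label{eq:secant}
F(\theta)-F(\theta')=-A_h(\theta,\theta')^\top(\theta-\theta'),\qquad
A_h(\theta,\theta')_{i,ab}=h^{-d}\int_{Q_i}\sigma_*\nabla u_a^{\sigma_\theta}\cdot\nabla v_b^{\sigma_{\theta'}} .
\end{equation}
The fields depend smoothly on $\sigma\in L^\infty$, so $F$ is smooth and $DF(\theta)=-A_h(\theta,\theta)^\top$. Let $\phi(x)=(\sigma_*\nabla u_a\cdot\nabla v_b)_{a,b}(x)\in\R^r$.

\begin{lemma}[Small pixels]\label{lem:pixel}
Let $x^1,\dots,x^m\in\omega$ be distinct $L^2$-Lebesgue points of $\sigma_*$ and of all $\nabla u_a,\nabla v_b$. Let $Q_i$ be the grid cube containing $x^i$, and let $\Phi\in\R^{m\times r}$ have rows $\phi(x^i)$. There is a continuous $\gamma:[M^{-1},M]^2\to[M^{-2},M^2]$ such that, with $\Gamma(\theta,\theta')=\diag(\gamma(\theta_i,\theta_i'))$,
\[
\eps_h:=\sup_{\theta,\theta'\in\Theta}\|A_h(\theta,\theta')-\Gamma(\theta,\theta')\Phi\|\longrightarrow0\qquad(h\to0).
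\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mask}]
Draw $x^1,\dots,x^m$ independently and uniformly from $\omega$. If $Z\subset\R^r$ is a subspace of dimension less than $m$, then $E=\{x\in\omega:\phi(x)\in Z\}$ has $R(E)<R_{\min}$, so it is null. Choosing the points one after another, we see that $\Phi$ has rank $m$ almost surely. The hypotheses of Lemma \ref{lem:pixel} also hold almost surely.

Choose $\beta\ge1$ such that the $m$ singular values of $\Phi$ lie in $[\beta^{-1},\beta]$ with probability at least $1-\delta/2$. For all small $h$, with probability at least $1-\delta$, this holds, the cubes $Q_i$ are distinct pixels, and
\[
\eps_h\le\tfrac14M^{-6}\beta^{-1}.
\]
Conditioning on all $Q_i$ being pixels gives exactly the law of the mask, and can only increase this probability. It remains to verify (i)--(iii) on this event.

The singular values of each $A_h(\theta,\theta')$ lie between $c=\frac12M^{-2}\beta^{-1}$ and $C=2M^2\beta$. Together with \eqref{eq:secant} this gives (i). It also gives (ii), since the Hessian is $A_hA_h^\top$ evaluated at $(\theta^\dagger,\theta^\dagger)$.

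For (iii), let $w=\theta-\theta^\dagger\ne0$ and $\eta=\Gamma(\theta,\theta)^{-1}\Gamma(\theta,\theta^\dagger)w$. Each $\eta_i$ is a positive multiple of $w_i$, so $-\eta$ is a feasible direction at $\theta$. By \eqref{eq:secant},
\[
\eta\cdot\nabla\loss(\theta)=\big(A_h(\theta,\theta)^\top\eta\big)\cdot\big(A_h(\theta,\theta^\dagger)^\top w\big).
\]
Put $g=\Phi^\top\Gamma(\theta,\theta^\dagger)w$, so that $|g|\ge M^{-2}\beta^{-1}|w|$. Both factors above are within $M^4\eps_h|w|\le|g|/4$ of $g$. Their inner product is therefore positive.
\end{proof}

\section{Details of the proofs}\label{sec:details}

\subsection{Reduction to polynomials, Lemma \ref{lem:reduce}}

We start with three facts.

\medskip\noindent\textbf{Unique continuation.}
Assume (A1). If $u\in H^1_{\rm loc}(\omega)$ solves $\nabla\cdot(\sigma_*\nabla u)=0$, and at some $x\in\omega$ we have $\int_{B_\eps(x)}|\nabla u|^2=O(\eps^n)$ for every $n$, then $u$ is constant in $\omega$. Indeed, by Poincar\'e's inequality $u$ minus a constant vanishes to infinite order at $x$. The conclusion is then the strong unique continuation theorem, for which see \cite{GL} for Lipschitz coefficients and \cite{Ale} for measurable coefficients in the plane. This is the only use of (A1).

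\medskip\noindent\textbf{Semicontinuity.}
Let $f_j^n\to f_j$ in $L^1(B)$ for finitely many $j$, and let $E_n\subset B$ with $|B\setminus E_n|\to0$. Then
\begin{equation}\label{eq:semi}
\dim\spn\{f_j\}\le\liminf_n\,\dim\spn\{f_j^n|_{E_n}\},
\end{equation}
because $\mathbf 1_{E_n}f_j^n\to f_j$ in $L^1(B)$ and linear independence is an open condition.

\medskip\noindent\textbf{Compactness.}
Let $\sigma_n$ be conductivities on a ball $B$, with uniform bounds, converging in measure to $\sigma$. Let $\nabla\cdot(\sigma_n\nabla w_n)=0$ with $\nabla w_n$ bounded in $L^2(B)$. Then along a subsequence $\nabla w_n\to\nabla w$, weakly in $L^2(B)$ and strongly in $L^2_{\rm loc}(B)$, where $\nabla\cdot(\sigma\nabla w)=0$. To see this, subtract the means and extract a limit $w$, weak in $H^1$ and strong in $L^2$. Since $\sigma_nf\to\sigma f$ in $L^2$ for each $f\in L^2$, the equation passes to the limit. For $\chi\in C_c^\infty(B)$, testing with $\chi^2(w_n-w)$ gives
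\[
\int\sigma_n\chi^2|\nabla(w_n-w)|^2=-\int\sigma_n\chi^2\nabla w\cdot\nabla(w_n-w)-2\int\sigma_n\chi(w_n-w)\nabla w_n\cdot\nabla\chi\longrightarrow0 .
\]

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
For (i), let $U$ and $V$ be the spans of the $u_a$ and of the $v_b$. Place the origin at a point of $E$ that is a density point of $E$ and a Lebesgue point of $\sigma_*$. Write $\cE(u,\eps)=\int_{B_\eps}|\nabla u|^2$.

\medskip\noindent\emph{Step 1: uniform doubling.}
We use a compactness argument of a familiar type; compare \cite{LS}. Let $K>1$ not be a power of $2$. We claim that there is $\eps_K>0$ such that, for $\eps\le\eps_K$ and every solution $u$ in $B_\eps$,
\begin{equation}\label{eq:three}
\cE(u,\eps)\le K\cE(u,\eps/2)\quad\Longrightarrow\quad\cE(u,\eps/2)\le K\cE(u,\eps/4).
\end{equation}
Otherwise, rescale a sequence of counterexamples with $\eps\to0$ to $B_1$, and normalize their energy on $B_{1/2}$. The rescaled conductivities converge in measure to a constant. Compactness gives a harmonic $w$ with
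\[
\cE(w,1)\le K,\qquad\cE(w,1/2)=1,\qquad\cE(w,1/4)\le1/K .
\]
Expansion in spherical harmonics gives $\cE(w,\eps)=\sum_{j\ge1}c_j\eps^{2j+d-2}$ with $c_j\ge0$. By Cauchy--Schwarz, $1=\cE(w,1/2)^2\le\cE(w,1)\cE(w,1/4)\le1$. Equality forces a single nonzero $c_j$ and $K=\cE(w,1)=2^{2j+d-2}$, a contradiction.

For each nonzero $u\in U$ there are such a $K$ and an $n$ with $2^{-n}\le\eps_K$ and $\cE(u,2^{-n})<K\cE(u,2^{-n-1})$. If not, $\cE(u,2^{-n})=O(K^{-n})$ for arbitrarily large $K$, contrary to unique continuation and (A2). The strict inequality persists in a neighborhood of $u$ in $U$, and \eqref{eq:three} propagates the bound to all larger $n$. The same applies to $V$. Covering the unit spheres of $U$ and $V$ by finitely many such neighborhoods, we obtain $K_0$ and $n_0$ with
\begin{equation}\label{eq:doubling}
\cE(u,2^{-n})\le K_0\,\cE(u,2^{-n-1})\qquad(u\in U\cup V,\ n\ge n_0).
\end{equation}

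\noindent\emph{Step 2: harmonic limits.}
By unique continuation and (A2), $\cE(\cdot,\eps)$ is positive definite on $U$ and on $V$. Choose a basis of $\{u(2^{-n}\cdot):u\in U\}$ whose gradients are orthonormal in $L^2(B_{1/2})$. Do the same for $V$, using the same basis if $U=V$. By \eqref{eq:doubling} these gradients are bounded in $L^2(B_1)$. Along a subsequence they converge in $L^2(B_{1/2})$ to orthonormal families of gradients of harmonic functions. Adjoining the constants gives spaces $U_1,V_1$ of harmonic functions on $B_{1/2}$, of dimensions $s+1$ and $t+1$. By \eqref{eq:semi} with $E_n=2^nE\cap B_{1/2}$,
\[
\dim(\nabla U_1\cdot\nabla V_1)\le R(E).
\]

\noindent\emph{Step 3: initial forms.}
Let $W$ be a finite-dimensional space of smooth functions, no nonzero element of which vanishes to infinite order at $x_0$. Let $J_k(x)w$ be the list of derivatives of $w$ at $x$ of order at most $k$. Define $\ini_{x_0}W$ to be the graded space whose part of degree $k$ consists of the degree-$k$ Taylor terms at $x_0$ of the elements of $W\cap\ker J_{k-1}(x_0)$, with $J_{-1}=0$. This is the graded space of a filtration of $W$ that ends at $0$. So $W$ has a basis $w_a$, with vanishing orders $k_a$, whose lowest Taylor terms $P_a$ form a basis of $\ini_{x_0}W$. As $\eps\to0$,
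\[
\eps^{-k_a}w_a(x_0+\eps x)\longrightarrow P_a(x)
\]
locally uniformly with all derivatives. It follows that if $W$ solves a linear equation with smooth coefficients, then $\ini_{x_0}W$ is annihilated by the principal part frozen at $x_0$. By \eqref{eq:semi}, passing to initial forms in two spaces does not increase the dimension of the span of their products, or of their gradient products. This remains true if the original products are restricted to a set having $x_0$ as a density point.

\medskip\noindent\emph{Step 4: closure under differentiation.}
We show that two nonzero finite-dimensional spaces of analytic functions on a ball have a common point at which both initial spaces are inverse systems. This is Cartan's prolongation property of fundamental forms (see \cite{GH}); we include the proof.

For some $k_0$, the map $J_{k_0}(x)$ is injective on both spaces at the center of the ball, hence in an open neighborhood. In this neighborhood choose $x_0$ to maximize the sum of the ranks of $J_0(x),\dots,J_{k_0}(x)$ on the two spaces. Ranks are lower semicontinuous, so each of them is constant near $x_0$.

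Let $W$ be either space, and let $P\ne0$ be the degree-$k$ Taylor term of $w\in W\cap\ker J_{k-1}(x_0)$, where $k\ge1$. By constancy of the rank, there is a smooth family $w^x\in W\cap\ker J_{k-1}(x)$ with $w^{x_0}=w$. Let $\dot w\in W$ be its derivative with respect to the parameter $x_i$ at $x_0$. Differentiating $J_{k-1}(x)w^x=0$ gives
\[
J_{k-1}(x_0)\dot w=-J_{k-1}(x_0)\,\partial_iw .
\]
So the Taylor polynomial of $-\dot w$ of order $k-1$ is $\partial_iP$, and $\partial_iP\in\ini_{x_0}W$.

Steps 3 and 4 applied to $U_1,V_1$ prove (i). For (ii), first apply Step 3 at a point of $E$ that is a density point. This gives spaces of polynomials annihilated by the frozen principal parts $p_1(\partial)$ and $p_2(\partial)$. Then apply Steps 3 and 4 to these spaces.
\end{proof}

\subsection{Planar count, Lemma \ref{lem:plane}}

\begin{proof}[Proof of Lemma \ref{lem:plane}]
The space $U$ contains $\re(cz^n)$ for some $c\ne0$. The two partial derivatives of this polynomial are $n\re(cz^{n-1})$ and $n\re(icz^{n-1})$, which span the homogeneous harmonic polynomials of degree $n-1$. Thus $U$ contains all harmonic polynomials of degree less than $n$. In degree $n$ it contains either all of them, and $\dim U=2n+1$, or only the real multiples of $\re(cz^n)$, and $\dim U=2n$. The same holds for $V$, with $\re(c'z^k)$.

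For holomorphic $f,g$ we have $\nabla\re f\cdot\nabla\re g=\re(f'\overline{g'})$. If one of the two dimensions is odd, $\nabla U\cdot\nabla V$ is therefore spanned by $\re(\lambda z^j\bar z^l)$ with $\lambda\in\C$, $0\le j<n$, $0\le l<k$. Its complexification is spanned by these monomials and their conjugates, which number $2nk-\min(n,k)^2$.

If both dimensions are even, only the corner $(j,l)=(n-1,k-1)$ changes. It now contributes the single function $\re(c\,\overline{c'}z^{n-1}\bar z^{k-1})$. If $n\ne k$, exactly one dimension is lost. If $n=k$, at most one is lost, and one is lost for $c=1$, $c'=i$.
\end{proof}

\subsection{A power of a linear form, Lemma \ref{lem:power}}

\begin{proof}[Proof of Lemma \ref{lem:power}]
Pair $f\in\C[\xi]$ with $P\in\C[x]$ by $(f(\partial)P)(0)$. This pairing is perfect in each degree. Let $I$ be the annihilator of $V_\C$. Since $V$ is an inverse system, $I$ is a homogeneous ideal. It has codimension $\dim V$ and contains $p$. A form $f$ of degree $k$ pairs with $(\zeta\cdot x)^k$ to give $k!f(\zeta)$. Hence $(\zeta\cdot x)^k\in V_\C$ exactly when the degree-$k$ part $I_k$ vanishes at $\zeta$.

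If the lemma fails, $I_k$ has no common zero on the projective hypersurface $\{p=0\}$, which has dimension $d-2$. Choose $f_1,\dots,f_{d-1}\in I_k$ successively, each vanishing identically on no component of the projective zero set of $p$ and its predecessors. Each choice lowers the dimension, so $p,f_1,\dots,f_{d-1}$ have no common zero in $\C^d\setminus\{0\}$. By B\'ezout's theorem, the ideal generated by $d$ such forms has codimension equal to the product of their degrees, here $\kappa k^{d-1}$. This ideal lies in $I$, so $\dim V\le\kappa k^{d-1}$, a contradiction.
\end{proof}

\subsection{Slicing, Lemma \ref{lem:slice}}

Put $y=(x_3,\dots,x_d)$ and order the monomials $y^\alpha$ lexicographically. Expand a scalar or vector polynomial as $f=\sum_\alpha y^\alpha f_\alpha(x_1,x_2)$. The \emph{slices} of a finite-dimensional space $Y$ of such polynomials are
\[
Y_\alpha=\{f_\alpha:\ f\in Y,\ f_\beta=0\text{ for all }\beta>\alpha\}.
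\]
They are the successive quotients of a filtration, so $\dim Y=\sum_\alpha\dim Y_\alpha$. If $Y$ is graded and closed under $\partial_1,\partial_2$, so is each slice. For $d=2$ there is just one slice.

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Since $V$ is real and closed under differentiation, it contains the space $H$ of harmonic polynomials in $(x_1,x_2)$ of degree at most $k$. The space $H_\C$ is spanned by $z^j$ and $\bar z^j$, $0\le j\le k$.

(i) Let $Y=U_\C$. The slice of $YH_\C$ at $\alpha$ contains $Y_\alpha H_\C$, so it is enough to prove
\[
\dim(Y_\alpha H_\C)\ge\tfrac{k+1}{\kappa}\dim Y_\alpha .
\]
Let $u\in Y$ have $u_\beta=0$ for $\beta>\alpha$. Derivatives in $y$ lower the monomials, so the coefficient of $y^\alpha$ in $p(\partial)u=0$ reads
\[
p(\partial_1,\partial_2,0,\dots,0)\,u_\alpha=0 .
\]
By ellipticity this binary form is nonzero. It is a product of $\kappa$ complex linear factors, each of which maps $Y_\alpha$ to itself. Their product is zero on $Y_\alpha$, so one factor has a kernel $Z\subset Y_\alpha$ of dimension at least $\dim Y_\alpha/\kappa$. The elements of $Z$ are polynomials in a single nonzero complex linear form $w(x_1,x_2)$. At least one of $z,\bar z$ is not a multiple of $w$, and is therefore algebraically independent of it. Multiplying a basis of $Z$ by its powers of exponent $0,\dots,k$ gives $(k+1)\dim Z$ independent polynomials.

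(ii) Let $Y=\nabla'U$. Then $\nabla U\cdot\nabla H=Y\cdot\nabla'H$, and the slice of this space at $\alpha$ contains $Y_\alpha\cdot\nabla'H$. So it is enough to prove, for $Y_\alpha\ne0$, that
\begin{equation}\label{eq:slice}
\dim(Y_\alpha\cdot\nabla'H)\ge\tfrac14(2k-1)\dim Y_\alpha .
\end{equation}
An element of $Y_\alpha$ has the form $\nabla'u_\alpha$, where $u\in U$ and $u_\beta$ is constant for all $\beta>\alpha$. The coefficient of $y^\alpha$ in $\Delta u=0$ shows that $(\partial_1^2+\partial_2^2)u_\alpha$ is constant. Hence the divergence-free fields in $Y_\alpha$ form a subspace of codimension at most one. Their potentials, including the constants, form a planar harmonic inverse system $W$ with $\dim W\ge\dim Y_\alpha$.

Repeated differentiation shows that $Y_\alpha$ contains a nonzero constant field. So the top degree $n$ of $W$ is at least $1$, and $\dim Y_\alpha\le2n+1$. As $\dim H$ is odd, Lemma \ref{lem:plane} gives
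\[
\dim(Y_\alpha\cdot\nabla'H)\ge2nk-\min(n,k)^2\ge nk+\tfrac12(k-n)\ge\tfrac14(2k-1)(2n+1).
\]
For the middle inequality, note that its left side is at least $nk$ if $n\ge k$, and equals $nk+n(k-n)$ if $n<k$. This proves \eqref{eq:slice}.
\end{proof}

\subsection{Small pixels, Lemma \ref{lem:pixel}}

This lemma is a version, at Lebesgue points, of the classical small-inclusion expansion \cite{CMV}. The operator $T$ below comes from the spectral theory of composites \cite{GP}.

\begin{proof}[Proof of Lemma \ref{lem:pixel}]
Let $Q=(-\frac12,\frac12)^d$. Let $\Pi$ be the orthogonal projection of $L^2(\R^d;\R^d)$ onto curl-free fields; its kernel consists of the divergence-free fields. On $L^2(Q;\R^d)$ the self-adjoint operator $T=\mathbf 1_Q\Pi\mathbf 1_Q$ satisfies $0\le T\le I$. For $\tau\in[M^{-1},M]$, the operator $P_\tau=(I+(\tau-1)T)^{-1}$ has spectrum in $[M^{-1},M]$. Since $T$ commutes with the symmetries of the cube, there is a scalar $\gamma(\tau,\tau')$ with
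\[
\langle P_\tau e,P_{\tau'}e'\rangle_{L^2(Q)}=\gamma(\tau,\tau')\,e\cdot e'
\]
for all constant vectors $e,e'$. By the spectral theorem, $\gamma$ is continuous and lies in $[M^{-2},M^2]$.

By compactness of $\Theta$, it suffices to identify the limit of $A_h$ along sequences $h_n\to0$, $\theta^n\to\theta$, $\theta'^n\to\theta'$, and we may pass to subsequences. Fix $u=u_a$, and let $u_n$ be the corresponding field for $\sigma_{\theta^n}$. Subtracting the two equations and testing with $u_n-u$ gives
\begin{equation}\label{eq:energy}
\int_\Omega|\nabla(u_n-u)|^2\le C_1\sum_j\int_{Q_j}|\nabla u|^2\le C_2h_n^d ,
\end{equation}
where the last step uses the Lebesgue points.

Fix $i$, let $c_n$ be the center of $Q_i$, and substitute $x=c_n+h_n\xi$. The other pixels and the complement of $\omega$ move to infinity. The conductivity converges locally in measure to $\sigma_*(x^i)(1+(\theta_i-1)\mathbf 1_Q)$, and $(\nabla u)(c_n+h_n\xi)\to e:=\nabla u(x^i)$ in $L^2_{\rm loc}$. By \eqref{eq:energy}, the compactness statement above and a diagonal argument, a subsequence of $(\nabla u_n)(c_n+h_n\xi)$ converges in $L^2_{\rm loc}(\R^d)$ to a field $e+G$. Here $G$ is curl-free, and $G\in L^2(\R^d)$ by \eqref{eq:energy}. The limit equation says that
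\[
G+(\theta_i-1)\mathbf 1_Q(e+G)
\]
is divergence-free. Applying $\Pi$ and restricting to $Q$, we find $(e+G)|_Q=P_{\theta_i}e$.

The same argument applies to $v_b$ and $\theta'$. By strong convergence on $Q$, the entry $(i,ab)$ of $A_{h_n}(\theta^n,\theta'^n)$ tends to $\gamma(\theta_i,\theta_i')\,\sigma_*(x^i)\nabla u_a(x^i)\cdot\nabla v_b(x^i)$.
\end{proof}

\section{Extremal examples}\label{sec:examples}

This section proves the sharpness statements in Theorems \ref{thm:rank} and \ref{thm:general}.

\subsection{The conductivity equation}

Take $\sigma_*=1$, $X=H^1(\Omega)/\R$ and $\omega=\Omega$. Each harmonic polynomial $P$ is the field of the boundary current $\partial_\nu P$. So any two finite-dimensional spaces of harmonic polynomials, modulo constants, arise from an experiment satisfying (A2).

\medskip\noindent\textbf{Two dimensions.}
The equality cases of Lemma \ref{lem:plane} give $R(\Omega)=\rho(s,t)$. On a disc, these are the lowest trigonometric current patterns.

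\medskip\noindent\textbf{Three dimensions.}
Put $n=\lfloor\sqrt s\rfloor$ and $k=\lfloor\sqrt t\rfloor$. Modulo constants, the harmonic polynomials of degree at most $n$ have dimension $(n+1)^2-1\ge s$. So we can choose the $u_a$ of degree at most $n$ and the $v_b$ of degree at most $k$. Their gradient products have degree at most $n+k-2$, and
\[
\Delta^k(\nabla u_a\cdot\nabla v_b)=2^k\,\nabla^{k+1}u_a:\nabla^{k+1}v_b=0 .
\]
The operator $\Delta^k$ maps the polynomials of degree at most $n+k-2$ onto those of degree at most $n-k-2$. Therefore
\[
R(\Omega)\le\binom{n+k+1}3-\binom{n-k+1}3=n^2k+\frac{k^3-k}3\le\frac43\,s\sqrt t .
\]
For large $t$, this is less than four times the lower bound.

\medskip\noindent\textbf{Higher dimensions.}
For part (iii), choose $u_a=v_a$ of degree $O_d(s^{1/(d-1)})$. The products lie in a space of polynomials of dimension $O_d(s^{d/(d-1)})$. For $d\ge4$, some relation between sources and detectors is necessary: if the $u_a$ depend only on $x_1,x_2$ and the $v_b$ only on $x_3,x_4$, the Hessian is zero.

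\subsection{Operators of arbitrary order}

Let $p$ be an elliptic form of degree $\kappa$, and let $Z_n$ be the space of polynomial solutions of $p(\partial)u=0$ of degree at most $n$. The operator $p(\partial)$ maps the polynomials of degree at most $n$ onto those of degree at most $n-\kappa$, since its transpose is multiplication by $p$. Thus $\dim Z_n\asymp(n+1)^{d-1}$, with constants depending on $d$ and $\kappa$. For $s\ge t$, choose $U\subset Z_n$ and $V\subset Z_k$ with $n\ge k$, $n+1\asymp s^{1/(d-1)}$ and $k+1\asymp t^{1/(d-1)}$.

By Leibniz's rule, $p(\partial)$ sends the product of a solution and a polynomial of degree $j$ to a sum of products of solutions and polynomials of degree less than $j$. So $p(\partial)^{k+1}$ annihilates $UV$, and
\[
\dim(UV)\le(k+1)\dim Z_{n+k}\le C_{d,\kappa}\,s\,t^{1/(d-1)} .
\]

If instead a real form $p$ vanishes at some $\xi\in\R^d\setminus\{0\}$, then all powers $(\xi\cdot x)^j$ are solutions, and they give $\dim(UV)=s+t-1$. Among real homogeneous operators with constant coefficients, the growth law of Theorem \ref{thm:general} therefore characterizes the elliptic ones.

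\section{Conclusions}

Ellipticity limits how degenerate a finite experiment can be. Under (A1) and (A2), and with all pairs recorded, the smallest possible rank of the conductivity Hessian is $\rho(s,t)$ in the plane and of order $s\sqrt t$ in three dimensions for $t\ge2$. On fine meshes, uniform subsampling turns this rank into globally unique and stable reconstruction of that many pixels in a known background.

Three questions remain open. The first is the best constant in three dimensions, where harmonic polynomials of low degree are the natural candidates for asymptotic extremizers. The second is to make the mesh size and condition number in Theorem \ref{thm:mask} explicit, for instance in terms of the doubling constant in \eqref{eq:doubling}. The third is to extend the bounds to elliptic systems and to experiments that record only some of the pairs.

\appendix
\section{Generic media}\label{app:generic}

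\begin{proof}[Proof of Proposition \ref{prop:generic}]
Choose a basis for the sum of the source and detector spaces. In this proof, let $u_1,\dots,u_L$ denote the corresponding fields, and let $\mathcal R$ be the span of all $\nabla u_a\cdot\nabla u_b$. The symmetric products of a source and a detector span a space of tensors of dimension $st-\binom n2$. This gives the upper bound, with equality whenever $\dim\mathcal R=L(L+1)/2$. The latter condition is open in $\sigma$. If $\sigma$ is analytic, so are the products, and $R_{\min}=R(\Omega)$. It remains to prove density.

In a given nonempty open set of smooth conductivities, choose $\sigma$ with $\dim\mathcal R$ maximal. Suppose that
\begin{equation}\label{eq:relation}
\sum_{a,b}q_{ab}\nabla u_a\cdot\nabla u_b=0
\end{equation}
for a nonzero symmetric matrix $q$. For $\eta\in C_c^\infty(\Omega)$, the dimension of $\mathcal R$ is constant along $\sigma+\eps\eta$ for small $\eps$. So $q$ extends to a smooth curve of relations. Differentiating at $\eps=0$ gives
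\[
\sum_{a,b}q_{ab}\nabla\dot u_a\cdot\nabla u_b\in\mathcal R,\qquad\text{where}\quad
\int\sigma\nabla\dot u_a\cdot\nabla\varphi=-\int\eta\nabla u_a\cdot\nabla\varphi\quad(\varphi\in X).
\]
Let $G$ be the Neumann Green function, and put
\[
\beta_{ij}(x,y)=\sum_{a,b}q_{ab}\,\partial_iu_b(x)\,\partial_ju_a(y),\qquad
K(x,y)=\sum_{i,j}\beta_{ij}(x,y)\,\partial_{x_i}\partial_{y_j}G(x,y).
\]
Off the support of $\eta$, the element of $\mathcal R$ just found equals $-\int K(x,y)\eta(y)\,dy$. Let $\eta$ tend to a point mass at $y$. Since $\mathcal R$ is finite-dimensional, $K(\cdot,y)$ agrees on $\Omega\setminus\{y\}$ with an element of $\mathcal R$. In particular it extends smoothly across $y$. We show that this is impossible.

Let $k\ge0$ be the least order of vanishing of $\beta_{ij}(\cdot,y)$ at $y$, over all $i,j$ and $y\in\Omega$. We have $\beta_{ij}(\cdot,y)=\partial_iw_j$ for the solution $w_j=\sum q_{ab}\partial_ju_a(y)u_b$. This solution is nonconstant for some $j$ and $y$, so $k$ is finite by unique continuation. Fix $y$ attaining the minimum, and write
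\[
\beta_{ij}(y+\xi,y)=B_{ij}(\xi)+O(|\xi|^{k+1}),
\]
where the matrix $B\ne0$ is homogeneous of degree $k$.

We claim that $B=\nabla^2P$ for a homogeneous harmonic polynomial $P$ of degree $k+2$. If $k=0$, this holds because $B$ is symmetric and, by \eqref{eq:relation}, trace-free. Let $k\ge1$. Then $B_{ij}=\partial_iP_j$, where $P_j$ is the degree-$(k+1)$ Taylor term of $w_j$. It is harmonic, because the nonconstant terms of lower degree vanish. Since $\beta_{ij}$ vanishes to order at least $k$ along the whole diagonal, its derivative in the second variable satisfies
\[
(\partial_{y_l}\beta_{ij})(y+\xi,y)=-\partial_lB_{ij}(\xi)+O(|\xi|^k).
\]
The left side is symmetric in $j$ and $l$. So $\partial_lP_j-\partial_jP_l$ is constant, and being homogeneous of degree $k\ge1$, it is zero. Thus $P_j=\partial_jP$ for a homogeneous $P$. Then $\Delta P$ is constant and homogeneous of degree $k$, hence zero. This proves the claim.

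In the interior, the solution operator is a classical pseudodifferential operator with principal symbol $\sigma^{-1}|\xi|^{-2}$. Its kernel therefore has the standard singularity \cite[Chapter 7]{Tay}
\[
(\partial_{x_i}\partial_{y_j}G)(y+\xi,y)=c\,\frac{|\xi|^2\delta_{ij}-d\,\xi_i\xi_j}{|\xi|^{d+2}}+o(|\xi|^{-d}),\qquad c\ne0 .
\]
By $\Delta P=0$ and Euler's identity,
\[
K(y+\xi,y)=-c\,d\,(k+1)(k+2)\,\frac{P(\xi)}{|\xi|^{d+2}}+o(|\xi|^{k-d}).
\]
Smoothness forces $k\ge d$, and forces $P(\xi)/|\xi|^{d+2}$ to be a polynomial of degree $k-d$. But on the unit sphere, $P$ is orthogonal to all polynomials of degree less than $k+2$. Hence $P=0$, contradicting $B\ne0$.
\end{proof}

\end{document}
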